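\documentclass[11pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,tcolorbox}

\DeclareMathOperator{\spt}{supp}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{\mathrm{KL}}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[lemma]{Remark}

\begin{document}

\title[A Short Proof of the Parametric Rate for Empirical MEM]{A Short Proof of the Parametric Rate for the Empirical Maximum Entropy on the Mean Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The \emph{Maximum Entropy on the Mean (MEM)} method regularizes a linear inverse problem by the relative entropy with respect to a prior. Its empirical version uses the empirical measure of $n$ samples as the prior. King-Roskamp, Rioux, Choksi and Hoheisel proved, through a perturbation analysis of the dual problem, that the resulting statistical error is $O(n^{-1/2})$ in expectation. We give a short proof of their theorem, under the same hypotheses and with the same or smaller constants. Once the fidelity term is linearized at the population solution, the empirical problem is solved by a weighted sample mean. Comparing two objective values shows that the empirical MEM solution is at least as accurate as this mean in the Bregman distance of the fidelity term. All three estimates of the theorem then follow from one variance computation.
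\end{abstract}

\maketitle

\section{Introduction}

Consider the problem of recovering a signal $x\in\R^m$ from an observation
\[
b\approx Ax,\qquad A\in\R^{d\times m},
\]
when plausible signals are described by a prior probability measure $\mu$ on a compact set $\mathcal X\subset\R^m$. The \emph{Maximum Entropy on the Mean (MEM) method} charges each candidate $x$ the least relative entropy needed to move the mean of the prior to $x$,
\[
\kappa_\mu(x):=\inf\{\KL(Q\Vert\mu):Q\in\mathcal P(\mathcal X),\ \E_Q[X]=x\}.
\]
For a convex fidelity function $g$ and a weight $\alpha>0$, it returns the solution $x_\mu$ of
\begin{equation}\label{eq:P}
\min_{x\in\R^m}\ \alpha g(Ax-b)+\kappa_\mu(x).\tag{$P_\mu$}
\end{equation}
The method descends from the maximum entropy principle of Jaynes \cite{jaynes}; see \cite{lebesnerais,rioux,vaisbourd} for its theory and its use in imaging. In computations one finds the solution $z_\mu$ of the dual problem
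\begin{equation}\label{eq:D}
\min_{z\in\R^d}\ \phi_\mu(z):=\alpha g^*(-z/\alpha)-\langle b,z\rangle+L_\mu(A^\top z),\tag{$D_\mu$}
\end{equation}
where $L_\mu(y):=\log\int\exp\langle y,\cdot\rangle\,d\mu$, and then recovers $x_\mu=\nabla L_\mu(A^\top z_\mu)$.

If $\mu$ is known only through i.i.d.\ samples $X_1,\dots,X_n$, the \emph{empirical MEM method} uses the prior $\hat\mu_n:=\frac1n\sum_{i=1}^n\delta_{X_i}$ instead. King-Roskamp, Choksi and Hoheisel \cite{kch} proved its consistency and, for quadratic $g$, the rate $n^{-1/4}$. King-Roskamp, Rioux, Choksi and Hoheisel \cite[Theorem 3.1]{krch} then obtained
\[
\E\|x_{\hat\mu_n}-x_\mu\|=O(n^{-1/2})
\]
for every convex $g$ with Lipschitz gradient. Their theorem has explicit constants and also covers dual and approximate solutions. Its proof, the only one we know, studies the dual problem under a change of prior. It constructs a subgradient of one dual objective at the minimizer of another, applies strong monotonicity, and splits the subgradient into two integral terms with random coefficients, all of which are bounded separately. An appendix to \cite{krch} rederives the dual rate from $M$-estimation theory under an additional assumption.

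Our objective is a simpler proof of the full theorem. We work with the primal problem and reduce to the case of an affine fidelity term. If $g$ is replaced by its linearization at $Ax_\mu-b$, the empirical problem has the explicit solution
\begin{equation}\label{eq:tilde}
\tilde x_n:=\nabla L_{\hat\mu_n}(A^\top z_\mu)=\frac{\sum_{i=1}^n X_i\exp\langle A^\top z_\mu,X_i\rangle}{\sum_{i=1}^n\exp\langle A^\top z_\mu,X_i\rangle},
\end{equation}
a self-normalized importance sampling estimate of $x_\mu$. Let $\Delta(x)\ge0$ be the linearization error of $g$ at $Ax-b$. Restoring $g$ adds $\alpha\Delta$ to the objective, and adding a penalty cannot increase the value of that penalty at the minimizer. Hence
\begin{equation}\label{eq:introComparison}
\Delta(x_{\hat\mu_n})\le\Delta(\tilde x_n).
\end{equation}
This inequality takes the place of the perturbation analysis.

The devices behind the argument are known in other settings. Liu and Lee \cite{liulee} bound the error of optimized sample weights by using importance weights as a competitor. Burger and Osher \cite{burger} compare objective values to obtain error bounds in a Bregman distance, in their case that of the regularizer. The monotonicity behind \eqref{eq:introComparison} is familiar from penalty methods \cite{fiacco}, and we analyze \eqref{eq:tilde} by the usual centering identity of importance sampling \cite[Section 2.3.1]{agapiou}. From \cite{kch,krch} we retain the Lipschitz bound for the recovery map and the use of quadratic growth for approximate solutions.

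The paper contributes the following:
\begin{enumerate}[label=(\roman*)]
\item The comparison \eqref{eq:introComparison} between empirical MEM and importance sampling, valid for every sample.
\item A proof of all three estimates of \cite[Theorem 3.1]{krch} from this comparison, one variance computation and textbook convex analysis.
\item A smaller constant for strongly convex $g$, in which the condition number of $g$ is replaced by its square root.
\end{enumerate}

\medskip\noindent
Section~\ref{sec:prelim} recalls the classical facts needed to set up the problem. Section~\ref{sec:rates} states and proves the theorem.

\medskip\noindent
\emph{Notation:} We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, and set $\sigma_{\min}(A):=\min_{\|x\|=1}\|Ax\|$ and $|S|_\infty:=\sup_{s\in S}\|s\|$. The set of Borel probability measures on $\mathcal X$ is $\mathcal P(\mathcal X)$, and $\E_Q[X]$ is the mean of $Q\in\mathcal P(\mathcal X)$.

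\section{Preliminaries}\label{sec:prelim}

Everything in this section is standard. We include short proofs of the facts specific to MEM, so that no result from the MEM literature is needed.

\subsection{Tools from convex analysis}
We write $h^*$ for the Fenchel conjugate of $h$ and $\partial h$ for its subdifferential, and we call $h$ \emph{$c$-smooth} if $\nabla h$ is $c$-Lipschitz. The \emph{Bregman distance} of a differentiable convex function $h$ is
\[
D_h(v,u):=h(v)-h(u)-\langle\nabla h(u),v-u\rangle.
\]
The following facts can be found in \cite[Theorems 5.8 and 5.24--5.26]{beck}.

\begin{proposition}[Smoothness and strong convexity]\label{prop:convex}
Let $\sigma>0$.
\begin{enumerate}[label=(\roman*)]
\item If $h:\R^d\to\R$ is convex and $\frac1\sigma$-smooth, then $h^*$ is $\sigma$-strongly convex and, for all $u,v$,
\[
\frac\sigma2\|\nabla h(v)-\nabla h(u)\|^2\le D_h(v,u)\le\frac1{2\sigma}\|v-u\|^2.
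\]
\item If $h:\R^d\to\R\cup\{+\infty\}$ is proper, lower semicontinuous and $\sigma$-strongly convex, then it has a unique minimizer $\bar u$, and $h(v)-h(\bar u)\ge\frac\sigma2\|v-\bar u\|^2$ for all $v$. If $h$ is also differentiable on $\R^d$, then $D_h(v,u)\ge\frac\sigma2\|v-u\|^2$ for all $u,v$.
\end{enumerate}
\end{proposition}

\subsection{Tools from probability theory}
For $Q,\rho\in\mathcal P(\mathcal X)$, the divergence $\KL(Q\Vert\rho)$ equals $\int\log\frac{dQ}{d\rho}\,dQ$ if $Q\ll\rho$ and $+\infty$ otherwise. It is nonnegative and vanishes at $Q=\rho$. For $y\in\R^m$, the \emph{tilted measure} $\rho^y\in\mathcal P(\mathcal X)$ has density $\exp(\langle y,\cdot\rangle-L_\rho(y))$ with respect to $\rho$. Part (ii) below is the Gibbs variational principle.

\begin{lemma}[Tilted means]\label{lem:tilt}
Let $\rho\in\mathcal P(\mathcal X)$ and $y\in\R^m$.
\begin{enumerate}[label=(\roman*)]
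\item $L_\rho$ is convex and $|\spt(\rho)|_\infty^2$-smooth, and $\nabla L_\rho(y)$ is the mean of $\rho^y$.
\item The minimum of $\kappa_\rho-\langle y,\cdot\rangle$ is $-L_\rho(y)$, and $\nabla L_\rho(y)$ is the only minimizer.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Differentiating under the integral shows that $\nabla L_\rho(y)$ and $\nabla^2L_\rho(y)$ are the mean and covariance of $\rho^y$. For a unit vector $v$, the variance of $\langle v,\cdot\rangle$ under $\rho^y$ lies in $[0,|\spt(\rho)|_\infty^2]$.

(ii) We have $\KL(Q\Vert\rho)-\langle y,\E_Q[X]\rangle=\KL(Q\Vert\rho^y)-L_\rho(y)$, which is smallest at $Q=\rho^y$. So the minimum is $-L_\rho(y)$ and is attained at the mean of $\rho^y$. If $x$ is any minimizer, then $L_\rho(y')\ge\langle y',x\rangle-\kappa_\rho(x)$ for all $y'$, with equality at $y'=y$. This forces $x=\nabla L_\rho(y)$.
\end{proof}

\subsection{The MEM problem}
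Fix $A\in\R^{d\times m}$, $b\in\R^d$ and $\alpha>0$. The only hypothesis on the fidelity term is that of \cite{krch}:
\begin{tcolorbox}[colback=gray!5!white,colframe=gray!75!black]
\vspace{-1em}
\begin{equation}\label{eq:ass}
g:\R^d\to\R\text{ is convex and $\tfrac1\beta$-smooth for some $\beta>0$.}\tag{A1}
\end{equation}
\end{tcolorbox}
For every $\rho\in\mathcal P(\mathcal X)$, Proposition~\ref{prop:convex} shows that $\phi_\rho$ is $\frac\beta\alpha$-strongly convex and has a unique minimizer $z_\rho$. Put $x_\rho:=\nabla L_\rho(A^\top z_\rho)$. The optimality condition $0\in\partial\phi_\rho(z_\rho)$ reads $Ax_\rho-b\in\partial g^*(-z_\rho/\alpha)$. Since $\partial g^*$ is the inverse of $\nabla g$, it is equivalent to
\begin{equation}\label{eq:opt}
z_\rho=-\alpha\nabla g(Ax_\rho-b).
\end{equation}
Thus $x_\rho$ minimizes the convex function $\alpha g(A\,\cdot-b)+\langle A^\top z_\rho,\cdot\rangle$. By Lemma~\ref{lem:tilt}(ii), it is also the only minimizer of $\kappa_\rho-\langle A^\top z_\rho,\cdot\rangle$. These two functions add up to the primal objective, so $x_\rho$ is the unique solution of $(P_\rho)$.

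\section{Parametric rates in expectation}\label{sec:rates}

We now prove the main theorem of \cite{krch}. The statement below is theirs, except for the middle term of \eqref{eq:strongRate}.

\begin{theorem}[Primal and dual rates]\label{thm:main}
Assume \eqref{eq:ass} and let $X_1,\dots,X_n$ be i.i.d.\ with law $\mu\in\mathcal P(\mathcal X)$. With $R:=|\spt(\mu)|_\infty$, set
\[
C':=2R\exp\big(2\|A\|\|z_\mu\|R\big),\qquad C:=\frac\alpha\beta\|A\|C',\qquad K':=R^2\|A\|.
\]
Let $\varepsilon\ge0$, let $z_{n,\varepsilon}$ be a measurably chosen point with $\phi_{\hat\mu_n}(z_{n,\varepsilon})\le\inf\phi_{\hat\mu_n}+\varepsilon$, and let $x_{n,\varepsilon}:=\nabla L_{\hat\mu_n}(A^\top z_{n,\varepsilon})$. Then
\begin{align}
\E\|z_{n,\varepsilon}-z_\mu\|&\le\frac{C}{\sqrt n}+\sqrt{\frac{2\alpha}\beta\varepsilon},\label{eq:dualRate}\\
\E\|x_{n,\varepsilon}-x_\mu\|&\le\frac{K'C+C'}{\sqrt n}+K'\sqrt{\frac{2\alpha}\beta\varepsilon}.\label{eq:primalRate}
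\end{align}
When in addition $A$ is injective and $g$ is $\frac1\gamma$-strongly convex,
\begin{equation}\label{eq:strongRate}
\E\|x_{n,\varepsilon}-x_\mu\|\le\frac{\sqrt{\beta\gamma}\,C}{\alpha\sigma_{\min}(A)\sqrt n}+K'\sqrt{\frac{2\alpha}\beta\varepsilon}
\le\frac{\gamma C}{\alpha\sigma_{\min}(A)\sqrt n}+K'\sqrt{\frac{2\alpha}\beta\varepsilon}.
\end{equation}
\end{theorem}

\begin{remark}[Measurability]
The measurable choice serves only to define the expectations. The bounds \eqref{eq:dualPath}--\eqref{eq:strongPath} below hold for all $\varepsilon$-minimizers at once.
\end{remark}

We work on the probability-one event that every $X_i$ lies in $\spt(\mu)$. Write $x_n:=x_{\hat\mu_n}$ and $z_n:=z_{\hat\mu_n}$ for the exact empirical solutions, and recall that $\tilde x_n=\nabla L_{\hat\mu_n}(A^\top z_\mu)$. Set
\[
e_n:=\|\tilde x_n-x_\mu\|,\qquad \Delta(x):=D_g(Ax-b,\,Ax_\mu-b),\qquad \delta:=\sqrt{2\alpha\varepsilon/\beta}.
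\]
The proof has three steps.
\begin{enumerate}
\item Test the empirical primal problem at $\tilde x_n$ to get $\Delta(x_n)\le\Delta(\tilde x_n)$.
\item Show that $\E e_n\le C'/\sqrt n$.
\item Insert the bounds on $D_g$ from Proposition~\ref{prop:convex} to control each error by $e_n$ and $\delta$.
\end{enumerate}

\begin{lemma}[Comparison]\label{lem:compare}
We have $\displaystyle\Delta(x_n)\le\Delta(\tilde x_n)\le\frac{\|A\|^2}{2\beta}e_n^2$.
\end{lemma}

\begin{proof}
Let $\psi:=\kappa_{\hat\mu_n}-\langle A^\top z_\mu,\cdot\rangle$. By \eqref{eq:opt} with $\rho=\mu$, the empirical primal objective is
\[
\alpha g(Ax-b)+\kappa_{\hat\mu_n}(x)=\alpha\Delta(x)+\psi(x)+c,
\]
where $c=\alpha g(Ax_\mu-b)+\langle z_\mu,Ax_\mu\rangle$ does not depend on $x$. Thus $x_n$ minimizes $\alpha\Delta+\psi$. By Lemma~\ref{lem:tilt}(ii), $\tilde x_n$ minimizes $\psi$, and $\psi(\tilde x_n)$ is finite. Therefore
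\[
\alpha\Delta(x_n)+\psi(\tilde x_n)\le\alpha\Delta(x_n)+\psi(x_n)\le\alpha\Delta(\tilde x_n)+\psi(\tilde x_n),
\]
which is the first inequality. The second is the upper bound in Proposition~\ref{prop:convex}(i).
\end{proof}

\begin{lemma}[Sampling error]\label{lem:sampling}
We have $\E e_n^2\le C'^2/n$, and hence $\E e_n\le C'/\sqrt n$.
\end{lemma}

\begin{proof}
Let $t:=\|A\|\|z_\mu\|R$, $w_i:=\exp(t+\langle A^\top z_\mu,X_i\rangle)\in[1,e^{2t}]$ and $\xi_i:=w_i(X_i-x_\mu)$. By Lemma~\ref{lem:tilt}(i), $x_\mu=\E[w_iX_i]/\E[w_i]$. Hence $\|x_\mu\|\le R$, and the $\xi_i$ are independent, have mean zero and satisfy $\|\xi_i\|\le2Re^{2t}=C'$. By \eqref{eq:tilde}, $\tilde x_n-x_\mu=\sum_i\xi_i/\sum_iw_i$, and the denominator is at least $n$. So
\[
\E e_n^2\le\frac1{n^2}\,\E\Big\|\sum_{i=1}^n\xi_i\Big\|^2=\frac{\E\|\xi_1\|^2}{n}\le\frac{C'^2}{n}.\qedhere
\]
\end{proof}

\subsection{Rates for dual solutions}

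\begin{proof}[Proof of \eqref{eq:dualRate}]
By \eqref{eq:opt} for both priors, the lower bound in Proposition~\ref{prop:convex}(i) reads $\Delta(x_n)\ge\frac{\beta}{2\alpha^2}\|z_n-z_\mu\|^2$. Lemma~\ref{lem:compare} therefore gives $\|z_n-z_\mu\|\le\frac\alpha\beta\|A\|e_n$. Proposition~\ref{prop:convex}(ii), applied to $\phi_{\hat\mu_n}$, gives $\|z_{n,\varepsilon}-z_n\|\le\delta$. Hence
\begin{equation}\label{eq:dualPath}
\|z_{n,\varepsilon}-z_\mu\|\le\frac\alpha\beta\|A\|e_n+\delta.
\end{equation}
Take expectations and apply Lemma~\ref{lem:sampling}.
\end{proof}

\subsection{Rates for primal solutions}
By Lemma~\ref{lem:tilt}(i), the recovery map $z\mapsto\nabla L_{\hat\mu_n}(A^\top z)$ is $K'$-Lipschitz. It sends $z_\mu$, $z_n$, $z_{n,\varepsilon}$ to $\tilde x_n$, $x_n$, $x_{n,\varepsilon}$, respectively.

\begin{proof}[Proof of \eqref{eq:primalRate}]
The triangle inequality through $\tilde x_n$ gives
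\begin{equation}\label{eq:primalPath}
\|x_{n,\varepsilon}-x_\mu\|\le K'\|z_{n,\varepsilon}-z_\mu\|+e_n.
\end{equation}
Take expectations and apply \eqref{eq:dualRate} and Lemma~\ref{lem:sampling}.
\end{proof}

\begin{proof}[Proof of \eqref{eq:strongRate}]
Proposition~\ref{prop:convex} now gives $\frac1{2\gamma}\|v-u\|^2\le D_g(v,u)\le\frac1{2\beta}\|v-u\|^2$. Thus $\beta\le\gamma$, which proves the second inequality in \eqref{eq:strongRate}, and $\Delta(x_n)\ge\frac{1}{2\gamma}\sigma_{\min}(A)^2\|x_n-x_\mu\|^2$. Lemma~\ref{lem:compare} and the bound $\|x_{n,\varepsilon}-x_n\|\le K'\delta$ then yield
\begin{equation}\label{eq:strongPath}
\|x_{n,\varepsilon}-x_\mu\|\le\sqrt{\frac\gamma\beta}\,\frac{\|A\|}{\sigma_{\min}(A)}\,e_n+K'\delta.
\end{equation}
Take expectations, apply Lemma~\ref{lem:sampling}, and substitute $\|A\|C'=\beta C/\alpha$.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

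\begin{remark}[Relation to the original proof]
The point $\tilde x_n$ also occurs in \cite{krch}, where $A(\tilde x_n-x_\mu)$ is used as a subgradient of $\phi_{\hat\mu_n}$ at $z_\mu$, and step \eqref{eq:primalPath} is taken from there. The new step is to use $\tilde x_n$ as a primal competitor. The comparison lemma replaces both the dual stability theory \cite[Lemma 3.4, Theorem 3.5(i), Corollary 3.7]{krch} and the separate argument for strongly convex $g$ \cite[Proposition 3.13(ii)]{krch}. Centering at $x_\mu$ removes the quotient estimate, the bounds on its random coefficients and one of the two variance computations \cite[Lemmas 3.3 and 3.8, Theorem 3.9]{krch}.
\end{remark}

\begin{remark}[Affine fidelity]
If $g$ is affine, then $z_n=z_\mu$ by \eqref{eq:opt}, so $x_n=\tilde x_n$, and \eqref{eq:ass} holds for every $\beta$. Taking $\varepsilon=0$ and $\beta\to\infty$ in \eqref{eq:primalRate} gives $\E e_n\le C'/\sqrt n$. The only probabilistic estimate used above is therefore itself a special case of the theorem.
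\end{remark}

\section{Conclusion}

The parametric rate for empirical MEM reduces to the rate for a weighted sample mean. One comparison of primal objective values gives the dual estimate and, with a smaller constant than before, the estimate for strongly convex fidelity terms. The general primal estimate follows through the recovery map.

The inequality $\Delta(x_n)\le\Delta(\tilde x_n)$ is deterministic, and its proof applies to any prior in $\mathcal P(\mathcal X)$ in place of $\hat\mu_n$. To treat dependent samples or other approximations of the prior, it is therefore enough to estimate the error of a single tilted mean.

\end{document}
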